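# On the dimension of the set of efficient values without positive Kuhn–Tucker multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the set must be on which Kuhn–Tucker conditions with positive multipliers for all objectives fail. We consider convex multiobjective programs in normed spaces with a closed upper image and a compact efficient frontier $E$. If the objectives are continuous and Gâteaux differentiable and the only constraints are affine equations, the values at which these conditions fail form a set of covering dimension exactly $\dim E-1$. Moreover, on any open part of $E$ that avoids these values, the derivative has locally constant rank and $E$ is a $C^1$ manifold. With arbitrary convex constraints, the same dimension formula holds for the improperly efficient values, provided that the corners of $E$ lie in a closed set of codimension at least two. No rank condition, second derivative or genericity is assumed.

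## 1. Introduction

A Kuhn–Tucker condition involves every objective of a multiobjective program only if the multipliers of all the objectives are positive. Maeda [14] obtained such conditions for differentiable problems with inequality constraints. Luu and Nguyen [13] extended them to normed spaces and to equality and set constraints, using a theorem of Tucker type, a qualification of Abadie type and a closedness hypothesis. These results concern one efficient solution at a time. Can a qualification of this kind hold at all efficient solutions? If not, how large must the set be on which its conclusion fails?

For convex problems satisfying Slater's condition, positive multipliers amount to proper efficiency in the sense of Geoffrion [5]. Arrow, Barankin and Blackwell [1] proved that the proper values are dense in the frontier. Isermann [10] proved that linear problems have no improper ones.

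For nonlinear problems, Ward [17] relates the boundary of the efficient set to subproblems with few objectives. Gebken, Peitz and Dellnitz [4] relate the edge of the Pareto critical set to vanishing multipliers, assuming that the weighted Hessians are invertible. Lovison and Pecci [11] stratify the Pareto sets of a dense class of smooth problems. The closest results we know are those of Hamada, Hayano, Ichiki, Kabata and Teramoto [6] and of Hamada and Ichiki [7]. For $p$ strongly convex objectives whose Jacobian has rank $p-1$ at every efficient solution, they show that the frontier is a simplex. The improper values are then its boundary. Without the rank condition the frontier can be pinched [6, Example 3.4], and a solution that has a multiplier with a zero entry may also have a positive one.

We answer the two questions for convex problems with a closed upper image and a compact frontier $E$. Let $P$ be the set of proper values. If the objectives are continuous and Gâteaux differentiable and the only constraints are affine equations, we prove that

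$$\dim(E\setminus P)=\dim E-1 .$$

So no qualification for positive multipliers can hold at all efficient solutions unless the objectives have a common minimizer. We also prove a local version: near each point of $E$, either the improper values have codimension exactly one, or there are none and the derivative has constant rank. In particular, constant rank, which is a hypothesis in [6, 7], is a consequence of the existence of positive multipliers at all nearby efficient values. For general convex data, the local result holds away from the *corners* defined in Section 2. The formula holds if the corners lie in a closed set of dimension at most $\dim E-2$, and this bound is sharp.

Section 2 fixes the notation and recalls some topology. Section 3 gives an alternative for the weights at an efficient value and describes the points of maximal rank. Section 4 contains the two dimension theorems. Section 5 expresses them in terms of Kuhn–Tucker multipliers and examines the hypotheses.

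## 2. Preliminaries

Let $X$ be a normed space and $C\subset X$ a convex set. Let $f_1,\dots,f_p$ and $g_1,\dots,g_q$ be continuous convex functions on $X$, and let $h_1,\dots,h_m$ be continuous affine functions. We consider

$$\text{(VP)}\qquad \min f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0,\quad x\in C .$$

Let $M$ be the feasible set. The *upper image* $Y=f(M)+\mathbb R^p_+$ is convex. Its minimal points are the values of the efficient solutions, and they form the *frontier* $E$. Through the end of Section 4 we assume:

**(H)** $Y$ is closed, and $E$ is nonempty and compact.

Each set $Y\cap(c-\mathbb R^p_+)$ is then compact. Otherwise $Y$ would have a nonzero recession direction in $-\mathbb R^p_+$, and $E$ would be empty.

We write $[p]=\{1,\dots,p\}$, $\mathbf 1=(1,\dots,1)$, $u^+$ for the positive part of a vector, and $|\cdot|$ for the Euclidean norm. A vector is *positive* if all its entries are positive. The *weights* at $y\in Y$ form the cone

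$$N(y)=\{\lambda\in\mathbb R^p:\ \lambda\cdot(z-y)\ge0\ \text{ for all } z\in Y\}\subset\mathbb R^p_+ .$$

The map $N$ has a closed graph. Let $P\subset E$ be the set of points that have a positive weight. These are the *proper* values. For $y\in P$ put

$$W(y)=\operatorname{span}N(y),\qquad V(y)=W(y)^\perp,\qquad r(y)=\dim V(y).$$

We call $r(y)$ the *rank* of $y$. A point $y\in P$ is *regular* if $N(y)=W(y)\cap\mathbb R^p_+$, and is a *corner* otherwise. For instance, a proper value whose weight is unique up to scaling is regular. Differentiable problems without inequality or set constraints have no corners (Proposition 5.1). If $r(y)=0$ at a regular point, then $E=\{y\}$.

The distance $d(W,W')$ between subspaces is the norm of the difference of their orthogonal projections. Subspaces at distance less than $1$ have equal dimension.

By $\dim$ we mean covering dimension, with $\dim\emptyset=-1$. By $\dim_yE$ we mean the least dimension of a neighbourhood of $y$ in $E$. We write $H^j_c$ for integral Čech cohomology with compact supports. A map on the empty set counts as null-homotopic.

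**Proposition 2.1** [3, 9]. *For separable metric spaces the following hold.*

(a) *Dimension is monotone. A countable union of closed sets of dimension at most $n$ has dimension at most $n$. Also $\dim(A\times[0,1])\le\dim A+1$ for $A\neq\emptyset$.*

(b) *A compact space has dimension at most $n$ if, for each $\varepsilon>0$, it has a continuous map with fibres of diameter less than $\varepsilon$ into a space of dimension at most $n$.*

(c) *If $\dim A\le n$, each continuous map from a closed subset of $A$ into $S^n$ extends over $A$.*

(d) *The dimension of a nonempty finite-dimensional compact space is the largest $n$ such that $H^n_c(O)\ne0$ for some open subset $O$.*

We shall use the following consequence, in which $A$ and $F$ are compact.

$(*)$ *If $\dim A\le s-2$ and $\psi:A\cup F\to S^{s-1}$ is null-homotopic on $F$, then $\psi$ is null-homotopic.*

Indeed, $\psi$, a constant and the given homotopy define a map on $(A\times\{0,1\})\cup((A\cap F)\times[0,1])$. By (a) and (c) it extends over $A\times[0,1]$.

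**Proposition 2.2** [2, 8, 9].

(a) (Nerve theorem.) *A metric space covered by finitely many open sets, all of whose nonempty intersections are contractible, is homotopy equivalent to the nerve of the cover.*

(b) (Borsuk.) *A null-homotopic map from a closed subset of a compact metric space into a sphere extends over the whole space.*

(c) *Let $G$ be an $s$-manifold that is open in a compact metric space $\overline G$. A continuous map $\Psi:\overline G\to\mathbb R^s$ without zeros on $\overline G\setminus G$ has a degree mod 2, which is invariant under homotopies without zeros on $\overline G\setminus G$. The degree is $0$ if $\Psi$ has no zero. It is $1$ if $\Psi$ has a single zero $z$ and, in some chart $\sigma$ with $\sigma(0)=z$, one has $\Psi(\sigma(v))\cdot v<0$ for all small $v\neq0$.*

For positive $\kappa$ and $t>0$, the function $\sum_k\kappa_ke^{z_k/t}$ is strictly convex and has compact sublevel sets on $Y$. It therefore has a unique minimizer on $Y$, which depends continuously on $(\kappa,t)$. Its gradient at the minimizer is a positive weight. The next lemma uses this to recover the classical density [1] and contractibility [12, 15] theorems in the form we need.

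**Lemma 2.1.** *For $u\in Y$ and $t>0$, let $\rho_t(u)$ minimize $\sum_k e^{(z_k-u_k)/t}$ over $z\in Y$. Then $\rho_t(u)\in P$ and*

$$\rho_t(u)\le u+(t\log p)\mathbf 1. \tag{1}$$

*With $\rho_0(u)=u$, the map $(u,t)\mapsto\rho_t(u)$ is continuous on $E\times[0,1]$. In particular, $P$ is dense in $E$, and $E$ is contractible.*

*Proof.* Comparison with $z=u$ gives (1). Suppose $u_n\to u\in E$ and $t_n\to0$. The points $\rho_{t_n}(u_n)$ stay in a compact set. Each cluster point lies in $Y$ and is $\le u$, so it equals $u$. Finally, the identity of $E$ is homotopic to $\rho_1|_E$, which factors through the convex set $Y$. ∎

## 3. An alternative for weights and the points of maximal rank

For $y\in E$ put

$$\Omega_y=\{z\in Y:\ z_k<y_k\ \text{for some }k\}.$$

Since distinct points of $E$ are incomparable, $E\setminus\{y\}\subset\Omega_y$.

Let $D(y)$ be the family of sets $S\subset[p]$ for which some $z\in Y$ satisfies $z_k<y_k$ for all $k\in S$. Separating the projection of $Y-y$ on $\mathbb R^S$ from the open negative orthant gives Gordan's alternative:

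$$S\notin D(y)\iff N(y)\ \text{contains a nonzero vector supported in }S. \tag{2}$$

A *circuit* at $y$ is a minimal set not in $D(y)$. By (2), each circuit is exactly the support of some weight. Adding weights to obtain a positive one is the device used in the proof of [13, Theorem 3.1].

**Lemma 3.1.** *Suppose $y\in E$ is not a corner. Then exactly one of the following holds.*

(a) *The circuits cover $[p]$, and $y$ is regular. Each circuit $S$ supports exactly one weight $\lambda^S(y)$ with entries summing to $1$, and these weights span $W(y)$.*

(b) *The circuits do not cover $[p]$, the value $y$ is improper, and $\Omega_y$ is contractible.*

*Proof.* If the circuits cover $[p]$, a sum of weights supported on them is positive. So $y$ is proper, hence regular.

Conversely, let $y$ be regular. The support of a nonzero weight $\lambda$ contains a circuit $S$. Subtract from $\lambda$ the largest multiple of a weight with support $S$ that leaves a nonnegative vector. The result lies in $W(y)\cap\mathbb R^p_+=N(y)$ and has smaller support. This shows that the weights supported on a circuit are proportional. By induction, it also shows that they generate $N(y)$. Since $N(y)$ contains a positive vector, the circuits cover $[p]$.

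Finally, suppose that an index $i$ lies in no circuit. Then $S\in D(y)$ implies $S\cup\{i\}\in D(y)$. The convex, relatively open sets $\{z\in Y:z_k<y_k\}$ cover $\Omega_y$, and their nerve $D(y)$ is a cone with apex $i$. By Proposition 2.2(a), $\Omega_y$ is contractible. ∎

**Lemma 3.2.** *Let $U$ be open in $E$ and contain no corner. Then $U$ is a finite disjoint union of locally closed sets, called strata, each contained in $P$ or disjoint from $P$. On each stratum contained in $P$, the rank is constant and $W(\cdot)$ is continuous.*

*Proof.* For each $S$, the set $\{y:S\in D(y)\}$ is open in $E$. Hence $D(\cdot)$ has finitely many level sets in $U$, and they are locally closed. By Lemma 3.1, each lies in $P$ or misses $P$.

On a level set in $P$, each $\lambda^S(\cdot)$ is continuous, by uniqueness and the closed graph of $N$. The dimension of the span of these vectors is therefore lower semicontinuous. Its level sets are locally closed, and the span is continuous on each of them. ∎

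Next we construct a disc of proper values through each regular point.

**Lemma 3.3.** *Let $y$ be regular, and let $\Pi$ be the orthogonal projection onto $V=V(y)$. There are $\varepsilon_0>0$ and a continuous map $\sigma:\{v\in V:|v|\le\varepsilon_0\}\to P$, with image $\Sigma_y$, such that:*

(a) $\Pi(\sigma(v)-y)=v$ *and* $\sigma(v)=y+v+o(|v|)$;

(b) *there are weights at $\sigma(v)$ that converge to a positive vector as $v\to0$;*

(c) *for some $\delta\in(0,1)$, every regular $z$ with $|z-y|<\delta$ and $d(W(z),W(y))<\delta$ lies in $\Sigma_y$.*

*Proof.* Write $W=W(y)$. Fix a positive $\lambda\in N(y)$ and put

$$\Phi(z)=\sum_k\lambda_ke^{z_k-y_k}. \tag{3}$$

Then $y$ is the unique minimizer of $\Phi$ on $Y$. For $v\in V$, the affine space $y+v+W$ meets the interior of $Y$, since it contains $y+v+t\lambda$ for all $t$. Let $\sigma(v)$ minimize $\Phi$ on $Y\cap(y+v+W)$.

The minimum value is a finite convex function of $v$, so it is continuous. The minimizers are unique and locally bounded. Hence $\sigma$ is continuous, and $\sigma(0)=y$.

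(b) The optimality condition [16] gives $u(v)\in V$ such that

$$\nabla\Phi(\sigma(v))+u(v)\in N(\sigma(v)).$$

Suppose $|u(v)|$ stayed away from $0$ along a sequence $v\to0$. Dividing by $|u(v)|$ and passing to a limit gives $a\lambda+u\in N(y)\subset W$, with $a\ge0$ and a unit vector $u\in V$. This is impossible. So these weights tend to $\lambda$, and $\sigma(v)\in P$ for small $v$.

(a) The tangent cone of $Y$ at $y$ is dual to $N(y)$, so it contains $V$. The convex function $v\mapsto\operatorname{dist}(y+v,Y)$ on $V$ thus has zero directional derivatives at $0$, and is $o(|v|)$. Since $\lambda$ is positive, $y+v+\eta(v)\lambda\in Y$ for some $\eta(v)=o(|v|)$. Therefore $\Phi(\sigma(v))\le\Phi(y)+o(|v|)$.

Put $\omega=\sigma(v)-y-v\in W$. By convexity, $\Phi(\sigma(v))\ge\Phi(y)+\lambda\cdot\omega$. By regularity, $N(y)$ contains a ball of $W$ of some radius $c>0$ about $\lambda$. Every vector in this ball has nonnegative inner product with $\omega$, so $\lambda\cdot\omega\ge c|\omega|$. Hence $\omega=o(|v|)$.

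(c) If $\delta$ is small, then $\mathbb R^p=W(z)\oplus V$, and the component $\mu$ of $\nabla\Phi(z)$ in $W(z)$ is close to $\lambda$. So $\mu$ is positive, and $\mu\in N(z)$ by regularity of $z$. For $z'\in Y\cap(z+W)$ we get

$$\nabla\Phi(z)\cdot(z'-z)=\mu\cdot(z'-z)\ge0.$$

Thus $z=\sigma(\Pi(z-y))$. ∎

**Lemma 3.4.** *Let $y$ and $z_n\to y$ be regular, with $r(z_n)\le r(y)$. Suppose some weights $\lambda_n\in N(z_n)$ converge to a positive vector $\lambda$. Then $W(z_n)\to W(y)$.*

*Proof.* Let $W'$ be the limit of a subsequence of $W(z_n)$. Take a small $\mu\in W'$ and $\mu_n\in W(z_n)$ tending to $\mu$. By regularity, $\lambda_n+\mu_n\in N(z_n)$ for large $n$. Hence both $\lambda$ and $\lambda+\mu$ lie in $N(y)$. This gives $W'\subset W(y)$, while $\dim W'\ge\dim W(y)$. ∎

**Theorem 3.1.** *Assume (H). Let $U$ be nonempty, open in $E$ and free of corners. Put*

$$s=\max_{U\cap P}r,\qquad G=\{y\in U\cap P:\ r(y)=s\}.$$

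*Then $\dim U=s$, and $G$ is open in $E$. Near each $y\in G$ the frontier coincides with $\Sigma_y$. Moreover, $G$ is an $s$-dimensional $C^1$ submanifold of $\mathbb R^p$ on which $W(\cdot)$ is continuous.*

*Proof.* Fix $y\in G$, and take $\Phi$, $\sigma$, $\delta$ from Lemma 3.3. By Lemmas 3.3(b) and 3.4, $W(z)\to W(y)$ as $z\to y$ in $\Sigma_y$. Choose $\eta>0$ so small that

$$O=\{z\in E:\Phi(z)<\Phi(y)+\eta\}$$

lies in $U$ and within distance $\delta$ of $y$, and that $d(W(z),W(y))<\delta$ on $O\cap\Sigma_y$. In particular $O\cap\Sigma_y\subset G$.

Let $z\in O\cap P$ have the positive weight $\mu$. Put $\Phi_0(u)=\sum_k\mu_ke^{u_k-z_k}$, and let $z_t$ minimize $(1-t)\Phi_0+t\Phi$ on $Y$. This is a continuous path in $P$ from $z_0=z$ to $z_1=y$, with continuous positive weights. Since $z$ minimizes $\Phi_0$, we have $\Phi(z_t)\le\Phi(z)$. So the path stays in $O$.

The set $\{t:z_t\in\Sigma_y\}$ is closed and contains $1$. It is also open. Indeed, if $z_\tau\in\Sigma_y$, then $r(z_\tau)=s$, so $W(z_t)\to W(z_\tau)$ as $t\to\tau$ by Lemma 3.4. Lemma 3.3(c) then gives $z_t\in\Sigma_y$ for $t$ near $\tau$.

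Hence $z\in\Sigma_y$. Since $P$ is dense and $\Sigma_y$ is closed, $O\subset\Sigma_y$. Thus $G$ is open and $W(\cdot)$ is continuous on it.

Now apply this conclusion and Lemma 3.3(a) at a point $z=\sigma(v)$ near $y$. They show that $\sigma$ is differentiable at $v$, with derivative $(\Pi|_{V(z)})^{-1}$. This derivative is continuous in $v$, so $G$ is a $C^1$ submanifold, and $\dim U\ge s$.

By Lemmas 3.2 and 3.3(c), each stratum in $P$ is locally contained in a disc of dimension at most $s$. The strata are $\sigma$-compact, so $\dim(U\cap P)\le s$. If $F\subset U$ is compact, then for small $t>0$ the map $\rho_t$ sends $F$ into $U\cap P$ and moves points arbitrarily little. Proposition 2.1(a,b) gives $\dim U\le s$. ∎

## 4. The dimension of the set of improper values

For an open set $O\subset E$ we write $\partial O=\overline O\setminus O$, the closure being taken in $E$. For a regular point $z$, let $\Pi_z$ be the orthogonal projection onto $V(z)$ and put

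$$\Psi_z(u)=\Pi_z\big((z-u)^+\big).$$

This map does not vanish on $\Omega_z$. Otherwise $\mu=(z-u)^+$ would be a weight at $z$ with $\mu\cdot(u-z)=-|\mu|^2<0$. We thus obtain a continuous map

$$\psi_z=\Psi_z/|\Psi_z|:\ \Omega_z\to S^{r(z)-1}.$$

Also, $V(z)$ is orthogonal to a positive vector, so there is $c_z>0$ with

$$|(-v)^+|\ge c_z|v|\qquad(v\in V(z)). \tag{4}$$

The first lemma is a version of the no-retraction theorem.

**Lemma 4.1.** *Let $G$ be as in Theorem 3.1, with $s\ge1$. Let $G'\subset G$ be open and $z\in G'$. Then $\psi_z$ is not null-homotopic on $\partial G'$.*

*Proof.* Otherwise $\psi_z|_{\partial G'}$ extends to a map $\tilde\psi:\overline{G'}\to S^{s-1}$. The homotopy $(1-t)\Psi_z+t\tilde\psi$ has no zeros on $\partial G'$, so $\Psi_z$ has degree $0$ mod 2.

On the other hand, $z$ is the only zero of $\Psi_z$ on $E$. In the chart $\sigma$ of $\Sigma_z$, Lemma 3.3(a) and (4) give

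$$\Psi_z(\sigma(v))\cdot v=-|(-v)^+|^2+o(|v|^2)<0$$

for small $v\ne0$. So the degree is $1$, a contradiction. ∎

We say that $F$ *contracts in* $Z$ if the inclusion $F\to Z$ is null-homotopic.

**Lemma 4.2.** *Let $w\in E$, and let $F\subset E\setminus\{w\}$ be compact.*

(a) *If $w\notin P$, then $F$ contracts in $E\setminus\{w\}$, and in $\Omega_z$ for all $z\in E$ near $w$.*

(b) *If $w$ is regular and $r(w)\ge1$, then $F\cup\Sigma_w$ contracts in $\Omega_z$ for all $z\in E\setminus\Sigma_w$ near $w$.*

*Proof.* If $T\subset\Omega_w$ is compact, then $\max_k(w_k-u_k)\ge\eta$ on $T$ for some $\eta>0$. So $T\subset\Omega_z$ whenever $|z-w|<\eta$.

(a) By Lemma 3.1, $F$ contracts in $\Omega_w$, and hence in a compact set $T\subset\Omega_w$. This proves the second claim. For the first, choose $t\in(0,1]$ with $t\log p<\eta$. Deform $F$ by $\rho_\tau$, $0\le\tau\le t$, and then follow the contraction composed with $\rho_t$. By (1), this takes place in $E\cap\Omega_w$.

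(b) Take $V,\Pi,\sigma,\varepsilon_0$ from Lemma 3.3 at $w$. For $u\in\Omega_w$ put

$$a(u)=\frac{(w-u)^+}{\mathbf 1\cdot(w-u)^+}.$$

The vector $a(u)$ lies in a face of the unit simplex whose index set belongs to $D(w)$. By (2) and regularity, these finitely many compact faces miss $W(w)$. So there is $c>0$ with $|\Pi a(u)|\ge2c$ on $\Omega_w$. We may also assume $2c\le c_w/\sqrt p$. The convex cone

$$Q(u)=\{v\in V:\ a(u)\cdot v<-c|v|\}$$

then contains $-\Pi a(u)$ and does not contain $0$. By Lemma 3.3(a) and (4),

$$a(\sigma(v))\cdot v=-\frac{|(-v)^+|^2}{\mathbf 1\cdot(-v)^+}+o(|v|)\le-2c|v|+o(|v|).$$

Choose $\varepsilon\in(0,\varepsilon_0]$ so small that $\Sigma'=\sigma(\{|v|\le\varepsilon\})$ misses $F$ and that

$$v\in Q(\sigma(v)),\qquad|\sigma(v)-w-v|<c\varepsilon\qquad\text{whenever }|v|=\varepsilon. \tag{5}$$

Put $F'=F\cup\sigma(\{\varepsilon\le|v|\le\varepsilon_0\})$. Then $F'\cap\Sigma'=\sigma(\{|v|=\varepsilon\})$. By (5), this sphere lies in the relatively open set $\{u\in F':\Pi(u-w)\in Q(u)\}$. Take a continuous $\chi:F'\to[0,1]$ equal to $1$ on the sphere and to $0$ outside that open set. Define

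$$\Theta(u)=\chi(u)\Pi(u-w)-(1-\chi(u))\Pi a(u)\in Q(u),\qquad R(u)=\sigma\!\left(\varepsilon\frac{\Theta(u)}{|\Theta(u)|}\right).$$

The map $R:F'\to\Sigma'$ is continuous and fixes $F'\cap\Sigma'$.

The vector $v=\varepsilon\Theta(u)/|\Theta(u)|$ lies in $Q(u)$, so some $k$ has $a_k(u)>0$ and $v_k<-c\varepsilon$. For this $k$ we have $u_k<w_k$ and, by (5), $R(u)_k<w_k$. Hence the segments $[u,R(u)]$, $u\in F'$, form a compact set $T\subset\Omega_w$.

Move $F'$ along these segments, keeping $\Sigma'$ fixed, and then contract the disc $\Sigma'$. This contracts $F\cup\Sigma_w=F'\cup\Sigma'$ in $T\cup\Sigma'$. The latter set lies in $\Omega_z$ for all $z\in E\setminus\Sigma_w$ near $w$. ∎

**Lemma 4.3.** *Let $U$ be open in $E$ with $\dim U\le s$, where $s\ge1$. Then every compact set $A\subset U\setminus P$ has dimension at most $s-1$.*

*Proof.* Let $O\subset U$ be open. The group $H_c^{s+1}$ vanishes on all open subsets of $U$. Two facts follow. First, the restriction $H_c^s(O)\to H_c^s(O\cap A)$ is onto. Second, by the Mayer–Vietoris sequence and continuity, $H^s_c(O)$ is generated by the images of the groups $H^s_c(O')$, where $O'$ runs through any open cover of $O$.

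Let $w\in O\cap A$. By Lemma 4.2(a), $E\setminus O$ contracts in $E\setminus\{w\}$. By compactness, it contracts in $E\setminus O_w$ for some open $O_w$ with $w\in O_w\subset O$. Since $E$ is contractible, the map $H_c^s(O_w)\to H_c^s(O)$ is identified with the restriction in reduced Čech cohomology

$$\tilde H^{s-1}(E\setminus O_w)\to\tilde H^{s-1}(E\setminus O).$$

It is therefore zero.

Cover $O$ by the sets $O_w$ and by $O\setminus A$. The image of $H_c^s(O\setminus A)$ restricts to zero on $O\cap A$. Hence $H_c^s(O\cap A)=0$ for every $O$, and Proposition 2.1(d) applies. ∎

We can now prove the local alternative.

**Theorem 4.1.** *Assume (H). Let $y\in E$ have a neighbourhood without corners, and put $s=\dim_yE$. Then exactly one of the following holds.*

(i) *Some neighbourhood of $y$ in $E$ is an $s$-dimensional $C^1$ submanifold contained in $P$. On it the rank equals $s$, and a positive weight can be chosen continuously.*

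(ii) *We have $s\ge1$, and $\dim(O\setminus P)=s-1$ for every sufficiently small open neighbourhood $O$ of $y$ in $E$.*

*The first case occurs if and only if $y\in P$ and $r(y)=s$.*

*Proof.* The two cases exclude each other. Choose an open neighbourhood $U$ of $y$ without corners and with $\dim U=s$. Let $G$ be as in Theorem 3.1. That theorem, applied to smaller neighbourhoods, shows that $y\in\overline G$.

If $y\in G$, then (i) holds. A continuous positive weight is obtained by projecting a positive weight at $y$ orthogonally onto $W(z)$.

Suppose $y\notin G$. Then $E$ is not a single point, so all regular points have rank at least $1$, and $s\ge1$. The point $y$ belongs to $Z=U\cap\partial G$. For every open $O$ with $\overline O\subset U$,

$$\partial(G\cap O)\subset\partial O\cup(Z\cap\overline O). \tag{6}$$

*Step 1: $Z\cap P$ is nowhere dense in $Z$.* A locally closed set with empty interior is nowhere dense. By Lemma 3.2, it therefore suffices to show that no stratum in $P$ contains a nonempty open subset of $Z$.

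Suppose one does, and let $w$ belong to that open subset. Since $w\notin G$, we have $1\le r(w)<s$. By Lemmas 3.2 and 3.3(c), $w$ has an open neighbourhood $O$ with $\overline O\subset U$ and $Z\cap\overline O\subset\Sigma_w$.

The $s$-manifold $G$ accumulates at $w$, and $\dim\Sigma_w<s$. So there are points $z\in(G\cap O)\setminus\Sigma_w$ arbitrarily near $w$. For such a point close enough to $w$, Lemma 4.2(b) shows that $\partial O\cup\Sigma_w$ contracts in $\Omega_z$. By (6), $\psi_z$ is null-homotopic on $\partial(G\cap O)$. This contradicts Lemma 4.1.

*Step 2: the lower bound.* Let $O_0\subset U$ be an open neighbourhood of $y$. By Step 1, there are $w\in Z$ and an open set $O\ni w$ such that $\overline O\subset O_0$ and the compact set $A=Z\cap\overline O$ misses $P$.

Suppose $\dim A\le s-2$. Choose $z\in G\cap O$ so near $w$ that $\partial O$ contracts in $\Omega_z$, as Lemma 4.2(a) allows. Then $\psi_z$ is null-homotopic on $\partial O$. By $(*)$ it is null-homotopic on $\partial O\cup A$. In view of (6), this again contradicts Lemma 4.1. Hence $\dim(O_0\setminus P)\ge s-1$.

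*Step 3: the upper bound.* By Lemma 3.2, $O_0\setminus P$ is $\sigma$-compact. Lemma 4.3 and Proposition 2.1(a) give $\dim(O_0\setminus P)\le s-1$. ∎

**Corollary 4.1.** *Assume (H), and let $y\in P$ have a neighbourhood without corners. Then all points of $E$ near $y$ are proper if and only if the rank is constant on the proper values near $y$.*

*Proof.* The first condition excludes case (ii) of Theorem 4.1, so (i) holds. The second gives $r(y)=\dim_yE$ by Theorem 3.1, so again (i) holds. Case (i) implies both conditions. ∎

**Theorem 4.2.** *Assume (H), and let $d=\dim E\ge1$. If the closure $\Gamma$ of the set of corners has dimension at most $d-2$, then*

$$\dim(E\setminus P)=d-1 .$$

*Proof.* The set $U=E\setminus\Gamma$ has dimension $d$, by Proposition 2.1(a). Let $G$ be as in Theorem 3.1, and take $z\in G$.

If $\partial G\subset\Gamma$, then $\psi_z$ is null-homotopic on $\partial G$ by $(*)$, contrary to Lemma 4.1. So there is $y\in U\cap\partial G$. We have $\dim_yE=d$ and $y\notin G$. Case (ii) of Theorem 4.1 therefore holds at $y$, and $\dim(E\setminus P)\ge d-1$.

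For the reverse inequality, $U\setminus P$ is a countable union of compact sets by Lemma 3.2. Each has dimension at most $d-1$ by Lemma 4.3. Since $E\setminus P\subset(U\setminus P)\cup\Gamma$, Proposition 2.1(a) completes the proof. ∎

**Remark 4.1.** If $\dim E=0$, the contractible set $E$ is a single point, which is proper. The formula $\dim(E\setminus P)=\dim E-1$ then holds too.

## 5. Kuhn–Tucker conditions for efficiency

From now on the functions $f_k$ and $g_j$ are also Gâteaux differentiable. Let $T(C;x)$ be the contingent cone, and let $I(x)$ be the set of active inequality constraints. A *multiplier* at $x\in M$ is a triple $(\lambda,\mu,\nu)$ with $\lambda\ge0$, $\mu\ge0$ and $\mu_j=0$ for $j\notin I(x)$, such that

$$\Big\langle\sum_k\lambda_k\nabla f_k(x)+\sum_j\mu_j\nabla g_j(x)+\sum_\ell\nu_\ell\nabla h_\ell(x),\,v\Big\rangle\ge0\qquad(v\in T(C;x)). \tag{7}$$

We call it *positive* if $\lambda$ is positive. The existence of a positive multiplier is the conclusion of [13, Corollary 5.1].

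By convexity, (7) implies $\lambda\in N(f(x))$. So there is no positive multiplier at a solution with an improper value. Now suppose that $C=X$ and that Slater's condition holds: $g(x_0)<0$ and $h(x_0)=0$ for some $x_0$. Then the Lagrange multiplier theorem completes each $\lambda\in N(f(x))$ to a multiplier. In this case $x$ has a positive multiplier exactly when $f(x)\in P$.

We say that *strict complementarity* holds at $x$ if every positive multiplier at $x$ has $\mu_j>0$ for all $j\in I(x)$.

**Proposition 5.1.** *Let $C=X$, let Slater's condition hold, and let $x\in M$ have a positive multiplier. If strict complementarity holds at $x$, then $f(x)$ is regular. If $I(x)=\emptyset$, then $r(f(x))$ is the rank of $f'(x)$ on $\ker h'$.*

*Proof.* Let $L$ be the linear space of triples that satisfy (7) and have $\mu$ supported in $I(x)$, with no sign conditions. Let $W'$ be its projection on the $\lambda$-space. Then $N(f(x))\subset W'$.

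Join a positive multiplier by a segment to any triple of $L$ with positive $\lambda$. Along this segment $\lambda$ stays positive. No $\mu_j$ with $j\in I(x)$ can reach zero, since the first such point would violate strict complementarity. Thus every positive vector of $W'$ is a weight. Taking closures gives $N(f(x))=W'\cap\mathbb R^p_+$, and this cone spans $W'$.

If $I(x)=\emptyset$, then $W'$ is the orthogonal complement of $f'(x)(\ker h')$. ∎

**Theorem 5.1.** *Let $C=X$, and assume (H), Slater's condition and $d=\dim E\ge1$. Suppose that the values of the efficient solutions violating strict complementarity lie in a closed set of dimension at most $d-2$. Then the values of the efficient solutions without a positive multiplier form a set of dimension exactly $d-1$.*

*Proof.* By Proposition 5.1, the corners lie in the given closed set. Apply Theorem 4.2. ∎

**Theorem 5.2.** *Let $C=X$ and $q=0$, and assume (H).*

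(a) *The values of the efficient solutions without a positive multiplier form a set of dimension exactly $\dim E-1$. Here $\dim E$ is the largest rank of $f'(x)|_{\ker h'}$ at a solution with a positive multiplier.*

(b) *Let $U$ be open in $E$, and suppose that every efficient solution with value in $U$ has a positive multiplier. Then the rank of $f'(x)|_{\ker h'}$ is a locally constant function of $f(x)\in U$. Near each of its points, $U$ is a $C^1$ submanifold whose dimension is this rank, and $\lambda$ can be chosen positive and continuous in $f(x)$.*

*Proof.* By Proposition 5.1 there are no corners. Part (a) follows from Theorems 3.1 and 4.2 and Remark 4.1. In (b), case (i) of Theorem 4.1 holds at every point of $U$. ∎

In finite dimensions, strict convexity lets us state the result for the solutions themselves.

**Corollary 5.1.** *Let $f_1,\dots,f_p$ be differentiable, strictly convex functions on $\mathbb R^n$, each attaining its minimum. Let $\mathcal E$ be the set of efficient solutions of the unconstrained problem.*

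(a) *The points of $\mathcal E$ without a positive multiplier form a set of dimension exactly $\dim\mathcal E-1$.*

(b) *Let $\bar x\in\mathcal E$ have a positive multiplier. Then all points of $\mathcal E$ near $\bar x$ have one if and only if the Jacobian has constant rank on $\mathcal E$ near $\bar x$.*

*Proof.* Each $f_k$ has compact level sets, so $Y$ is closed and $\mathcal E$ is nonempty. Taking midpoints shows that $f$ is injective on $\mathcal E$. It also shows that $x$ is efficient exactly when no point is strictly better in every objective. Hence $\mathcal E$ is closed and lies in $\bigcup_k\{f_k\le f_k(0)\}$. So (H) holds, and $f:\mathcal E\to E$ is a homeomorphism. Apply Theorem 5.2 and Corollary 4.1. ∎

**Remark 5.1.** Under the assumptions of Theorem 5.1 or 5.2, any condition that guarantees a positive multiplier must fail at a set of efficient solutions whose image has dimension at least $\dim E-1$. This applies to the hypotheses of [13, Corollary 5.1] and to the qualifications of [14]. In the setting of Theorem 5.2, such a condition can hold at all efficient solutions only if the objectives have a common minimizer on $M$.

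The following examples show that the hypotheses are needed.

**Example 5.1 (corners).** Let $d\ge1$, let $C$ be the unit simplex in $\mathbb R^{d+1}$, and let $f(x)=x$. Then $E=P=C$. The corners are the points of the relative boundary of $C$, which has dimension $d-1$. So $d-2$ cannot be replaced by $d-1$ in Theorem 4.2.

**Example 5.2 (compactness).** On $\mathbb R^2$ take the differentiable convex objectives

$$f(x)=\big(x_1,\ -x_1,\ (|x|-x_2)^2,\ (|x|+x_2)^2\big).$$

The sets $\{f\le c\}$ are compact, so $Y$ is closed. If $x_1\ne0$, then $\partial_2f_3(x)<0<\partial_2f_4(x)$, so $x$ has a positive multiplier and the rank is $2$. The origin has a positive multiplier and rank $1$, and it dominates all other points with $x_1=0$.

Thus every efficient solution has a positive multiplier, although $E$ has dimension $2$ and the rank is not locally constant. Both parts of Theorem 5.2 fail for this noncompact frontier.

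**Example 5.3 (convexity).** For $f(x)=(\sin x,-\sin x)$ on $\mathbb R$, the frontier is a compact segment. Every point is efficient and satisfies (7) with $\lambda=(1,1)$, while the rank drops at the ends of the segment. So Theorem 5.2 does not extend to nonconvex objectives.
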